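# THE FINITE-TIME PRICE OF UNKNOWN MARGINS IN TIE-SAFE STABLE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the finite-horizon cost of learning a two-sided matching market with ties when its stability margins are unknown. For $N$ players and $K\ge N$ arms, let $\Psi(h)=N^2/h^2+N(K-N)/h$. The best previous guarantee is $O(\Psi(h_\star)\log T)$ plus a remainder of order at least $N^2K/h_\star^4$. Here $h_\star$ is the certificate margin $\Delta$ if that is positive, and the preservation margin $\Gamma$ otherwise. We give one polynomial-time policy with aggregate regret

$$O\left(\Psi(\max\{\Delta,\Gamma\})\log T+\Big(\frac{NK+N^3}{\Gamma^2}+\frac{N^2K}{\Gamma}\Big)\log\frac{eK}{\Gamma}\right)$$

on every market and at every horizon. The leading term uses the better margin, and the remainder is quadratic instead of quartic. We also prove that any policy with the sharp leading order must pay a remainder $\Omega(NK/\Gamma^2)$ on a range of small margins. There, our bound is tight up to one logarithm when $K\ge N^2$. Finally, dependence on $\Gamma$ can be removed if $\Delta>0$ is promised, but no policy has regret polynomial in $1/h_\star$ and $\log T$ in both regimes.

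## 1 INTRODUCTION

A matching platform learns preferences by forming pairs, and each experiment can take a partner away from someone else. We consider unknown preferences on both sides, allow exact ties, and compare each player's reward with her lowest weakly stable payoff.

Anonymous (2026) identified two margins for this problem. The certificate margin $\Delta$ measures how robustly the best matching is stable. The preservation margin $\Gamma$, written $\Delta_{\rm pres}$ there, measures how close an unstable matching can come to stability. Put $h_\star=\Delta$ if $\Delta>0$, and $h_\star=\Gamma$ otherwise. Their Theorem 3 shows that the policy ACTL has regret $O(\Psi(h_\star)\log(eT)+\mathcal L_\star)$, and they prove that the first term is asymptotically optimal over margin classes.

That guarantee leaves two gaps. First, it deteriorates when a tie is replaced by a tiny preference. Take two players who prefer the diagonal assignment by $\delta$ and two arms that prefer the other assignment by $\delta$. Add a third pair who prefer each other to everyone else by $1/2$. For small $\delta>0$ we have $\Delta=\delta$ and $\Gamma=1/2$. The coefficient $\Psi(h_\star)$ therefore diverges as $\delta\downarrow0$, although it is constant at $\delta=0$.

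Second, $\mathcal L_\star\ge N^2K/h_\star^4$. The remainder exceeds the leading term until the horizon is exponential in $N/h_\star^2$. We ask *which of these costs belong to the problem itself*.

**Contributions.**

- **The better margin.** Reservation Core–Tail Learning (RCTL) has leading term $O(\Psi(\max\{\Delta,\Gamma\})\log T)$ without knowing either margin (Theorem 3).
- **A quadratic remainder.** Its remainder scales as $\Gamma^{-2}$, up to a logarithm, and it never enumerates matchings (Theorem 3).
- **The price of an unknown scale.** A remainder of order $NK/\Gamma^2$ is necessary, so the core–tail law cannot hold adaptively at all horizons (Theorem 1 and Corollary 1).
- **The price of an unknown regime.** Handling $\Delta=0$ forces regret $\Omega(\sqrt T)$ on some markets whose certificate margin is inverse-polylogarithmic in $T$ (Theorem 2).

## 2 RELATED WORK

**Matching bandits and ties.** Liu et al. (2020) introduced Gale–Shapley on upper confidence bounds (UCB–GS). Kong & Li (2023) exploit the fact that only a player's top $N$ arms matter. Kong et al. (2024) separate an inverse-square-gap term from a tail term linear in the inverse gap. With ties, Kong et al. (2025) obtain per-player regret $O(NK\log T/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest positive preference gap. These results assume known arm preferences.

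**Super-stability and two-sided learning.** For strict markets, Basu (2025) proves per-player regret $O(K\log T/\Delta^2)$, and Athanasopoulos et al. (2026) identify the optimal stable matching from partial preferences. The closest work is Anonymous (2026). We take from it the margins, the use of two confidence levels, and the validation schedule in our CERTIFY step. Our lower bound also reuses its guarded test edges and tie module.

**Asymptotic and finite-time guarantees.** Xu et al. (2026) find exact asymptotic regret coefficients under a known serial dictatorship, without finite-horizon rates. Our lower bounds concern the term that such limits discard. Table 1 compares the two-sided guarantees.

Table 1: Aggregate regret, omitting constants and the logarithm in each remainder.

| Work | Markets | Coefficient of $\log T$ | Remainder |
|---|---|---|---|
| Basu (2025) | strict | $NK/\Delta^2$ | $N^2K$ |
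| ACTL | $\Delta>0$ | $\Psi(\Delta)$ | $N^2K(\Delta^{-4}+\Delta^{-2}\Gamma^{-2})$ |
| ACTL | $\Delta=0$ | $\Psi(\Gamma)$ | $N^3K\Gamma^{-2}+N^2K\Gamma^{-4}$ |
| **RCTL** | all | $\Psi(\max\{\Delta,\Gamma\})$ | $(NK+N^3)\Gamma^{-2}+N^2K\Gamma^{-1}$ |
| **RCTL⁺** | $\Delta>0$ | $\Psi(\Delta)$ | $NK\Delta^{-2}$ |

## 3 SETTING

In each of $T$ rounds, a policy that knows $N,K,T$ selects a *matching* $M_t$, meaning an injection from players to arms. Each played edge $e=(i,a)$ reveals a player reward and an arm reward, with means $\mu_e^P,\mu_e^A\in(0,1]$. The noise is conditionally centered and 1-sub-Gaussian. Arms prefer every player to being unmatched. The letters $c,C$ denote positive universal constants.

**Certificates and margins.** For a matching $W$ and an edge $e=(i,a)\notin W$, let $f$ and $f'$ be the edges of $W$ at $i$ and at $a$. Define

$$c_W(e)=\max\{\mu_f^P-\mu_e^P,\ \mu_{f'}^A-\mu_e^A\},\qquad g(W)=\min\big(\{1\}\cup\{c_W(e):e\notin W\}\big).$$

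The second entry of the maximum is dropped if $a$ is unmatched. If $c_W(e)<0$, then $e$ *blocks* $W$ with strength $-c_W(e)$. We call $W$ *stable* if $g(W)\ge0$; this is weak stability, and stable matchings always exist. Set

$$\Delta=\max_W g(W),\qquad \Gamma=\min\big(\{1\}\cup\{-g(W):g(W)<0\}\big),\qquad H=\max\{\Delta,\Gamma\}.$$

By definition,

$$g(W)>-\Gamma\quad\Longrightarrow\quad W\text{ is stable}.\tag{1}$$

**Aggregate regret.** Let $\beta_i$ be player $i$'s lowest mean reward over stable matchings. The regret is

$$R(T)=\sum_{t\le T}\sum_i\big(\beta_i-\mu^P_{i,M_t(i)}\big)_+.$$

**Margin classes.** Let $\mathcal C^0(x)=\{\Delta=0,\ \Gamma\ge x\}$ and $\mathcal C^+(x)=\{\Delta\ge x,\ \Gamma\ge x\}$. For a given policy and $s\in\{0,+\}$, write $\mathcal R_T^s(x)=\sup_{\nu\in\mathcal C^s(x)}\mathbb E_\nu R(T)$.

## 4 LOWER BOUND

Both results below hold for randomized policies that know the horizon. Appendix A gives the constructions and Appendix B the proofs.

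### 4.1 Unknown Scale

**Theorem 1 (Two-scale lower bound).** *Let $N\ge6$, $K\ge2N$, $0<d\le h\le1/8$, $\log T\ge32$, and $s\in\{0,+\}$. Every policy satisfies*

$$\mathcal R_T^s(h)\ge c\,\frac{N^2\log T}{d^2}\qquad\text{or}\qquad \mathcal R_T^s(d)\ge c\min\Big\{\frac{N^3\log T}{d^2},\ \frac{NK}{h^2},\ \sqrt T\Big\}.$$

**Three ways to pay.** In the market of margin $d$, the learner must test $\Theta(N^2)$ core edges. Local tests are too expensive in a similar market of margin $h$. Testing through a long chain of displacements is free in that easier market, but costs $\Theta(N)$ per test in the harder one. Telling the two markets apart requires a search over $\Theta(NK)$ outside edges, and in the harder market each such sample has constant cost.

**Corollary 1 (Necessary remainder).** *Let $\rho\ge1$, $N\ge C\rho$, $h\le N/K$, and $K\ge C\rho^2N\log(K/h)$. Suppose a policy satisfies*

$$\mathcal R_T^s(x)\le\rho\Psi(x)\log T+L(x)\qquad\text{for all }x\le h\text{ and }T\ge2.$$

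*Then $L(x)\ge NK/(C\rho x^2)$ for some $x\in[h/(C\sqrt\rho),h]$.*

In particular, a bound with no remainder requires $\rho\ge c\min\{N,\sqrt{K/(N\log K)}\}$.

### 4.2 Unknown Regime

ACTL's remainder involves $\Gamma$ even when $\Delta>0$. No polynomial in $1/\Delta$ can replace that dependence.

**Theorem 2 (No polynomial bound in $h_\star$).** *Let $N=K=4$ and $p,\rho\ge1$. Suppose a policy has $\mathbb ER(T)\le\rho(\log T/\Gamma)^p$ for all $T\ge3$ on every market with $\Delta=0$. Then, for every sufficiently large $T$, some market has*

$$\Delta\ge c_{p,\rho}(\log T)^{-p(p+2)/4},\qquad \Gamma=\frac1{8\sqrt T},\qquad \mathbb ER(T)\ge\frac{\sqrt T}{64},$$

*where $c_{p,\rho}>0$ depends only on $p$ and $\rho$.*

## 5 UPPER BOUND

### 5.1 Reservation Core–Tail Learning

RCTL does not estimate $\Gamma$. It plays nearly stable matchings and refines its scale when it observes a blocking pair. Reservation values keep players who explore outside arms from starting rejection chains.

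**Confidence radii.** Let $n_e$ and $\hat\mu_e^P,\hat\mu_e^A$ be the current count and empirical means of edge $e$. They are never reset. Put

$$\ell=\log(eKT),\qquad r(n)=4\sqrt{\ell/n},\qquad \eta(n)=4\sqrt{\log(eKn)/n}.$$

Stage $k=1,2,\dots$ has scale $\epsilon=2^{-k}$. Its pilot size $n_k$ is the least integer $n\ge\ell$ with $\eta(n)\le\epsilon$. Its bonus is $b(n)=\eta(n)+\min\{\epsilon,r(n)\}$. Write $r_e,\eta_e,b_e$ for the values at $n_e$, and define

$$I_e^P=\hat\mu_e^P+2b_e,\qquad I_e^A=\hat\mu_e^A+2b_e,\qquad V_e=\hat\mu_e^P+10b_e.$$

**The baseline.** Player $i$'s *reservation value* $u_i$ is the $(N+1)$-st largest of her values $V_{i,a}$, or $-\infty$ if $K=N$. Run player-proposing Gale–Shapley with preferences $I^P,I^A$, letting $i$ propose only along edges with $I_e^P>u_i$. Break ties by label.

The resulting edges are *claims*, and players without a claim are *flexible*. Each flexible player in turn takes a free arm of largest $V$. This gives the *baseline* $M$. At most $N-1$ arms are occupied when a player chooses, so every player's baseline edge $f$ has $V_f\ge u_i$.

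**Vetoes and urgent edges.** Let $e=(i,a)\notin M$, and let $f$ be $i$'s baseline edge.

- The edge $e$ *vetoes* if $\hat\mu_e^P-\eta_e>\hat\mu_f^P+\eta_f$, and either $a$ is unclaimed or its claim $f'$ satisfies $\hat\mu_e^A-\eta_e>\hat\mu_{f'}^A+\eta_{f'}$.
- The edge $e$ is *urgent* if $r_e>\epsilon$ and $\hat\mu_e^P+r_e\ge\hat\mu_f^P$.

**Algorithm 1 (RCTL).** Run stages $k=1,2,\dots$ until round $T$.

1. **PILOT.** Cycle through the $K$ matchings $i\mapsto i+j\pmod K$ until $n_k$ cycles have been played, counting earlier stages.
2. **CERTIFY.** If some $W$ has empirical certificate $\hat g(W)\ge8\epsilon$, do the following.
   - For each $e=(i,a)$ with $a$ unmatched in $W$, record $d_e=\hat\mu^P_{i,W(i)}-\hat\mu_e^P$.
   - Play each of the $N$ cyclic shifts of $W$ on its own arms $\lceil16\ell/\epsilon^2\rceil$ times.
   - For each recorded $e=(i,a)$, play $W$ with $i$ moved to $a$ for $\lceil1024\ell/d_e^2\rceil$ rounds.
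   - Commit to $W$ if every $e\notin W$ has an endpoint whose $W$-edge $f$ satisfies $\hat\mu_f-r_f>\hat\mu_e+r_e$ on that side. Otherwise start the next stage.
3. **MONITOR.** If there is no such $W$, repeat the following iteration, evaluating all quantities at its start.
   - Compute $M$. If an edge vetoes, start the next stage. Otherwise play $M$.
   - If urgent edges exist, take one of least count, $e=(i,a)$, and play one *probe* round as follows.
   - If some $e'=(i,a')$ has $a'$ unmatched in $M$, $n_{e'}<2n_e$, and $\hat\mu_{e'}^P+35r_{e'}\ge\hat\mu^P_{i,M(i)}$, the probe *moves* $i$ to $a'$.
   - Otherwise $a$ is matched in $M$, since $e$ itself would qualify. The probe *swaps* the arms of $i$ and the holder of $a$.

RCTL⁺ is the same policy with MONITOR replaced by passage to the next stage.

The search for $W$ is a super-stability problem for partial orders and takes polynomial time (Cseh & Juhos, 2021; Anonymous, 2026, Lemma 8). Every other step is a scan, a sort, or a Gale–Shapley run.

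### 5.2 Regret Guarantees

**Theorem 3 (Finite-time upper bounds).** *On every market and for every $T\ge1$, RCTL satisfies*

$$\mathbb ER(T)\le C\Psi(H)\log T+C\Big(\frac{NK+N^3}{\Gamma^2}+\frac{N^2K}{\Gamma}\Big)\log\frac{eK}{\Gamma}.\tag{2}$$

*Its expected number of unstable rounds is at most $CNK\ell/\Gamma^2$. If $\Delta>0$, then RCTL⁺ satisfies*

$$\mathbb ER(T)\le C\Psi(\Delta)\log T+\frac{CNK}{\Delta^2}\log\frac{eK}{\Delta}.\tag{3}$$

The count of unstable rounds bounds every player's and arm's regret against its lowest stable payoff. It recovers ACTL's individual guarantee, with $\Gamma$ replacing $\min\{\Delta,\Gamma\}$ when $\Delta>0$.

*Proof sketch.* A veto exhibits a matching that is unstable by $O(\epsilon)$, so the scale stops at order $H$. Reservation values limit each player to $2N$ claimed arms per dyadic range of counts. Once the current claims are accurate to order $\Gamma$, they form an intermediate state of a Gale–Shapley run that ends in a stable matching. Other players' tail exploration then costs a claimant at most $\Gamma/2$ per round. Appendix C gives the proof.

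### 5.3 Matching the Lower Bound

**The leading term.** Theorem 2 of Anonymous (2026) gives $\mathcal R_T^0(h)\ge c\Psi(h)\log T$ for every policy when $N\ge5$, $h\le1/64$, and $T$ is large. With (2), this extends the sharp asymptotic coefficient $\Theta(\Psi(h))$ to the larger class $\{H\ge h\}$. As in that paper, the horizon limit is taken market by market.

When $H=\Gamma$, the first term of (2) dominates as soon as $\log T\ge(N+K/N)\log(eK/\Gamma)$. For fixed $N,K$, this horizon is polynomial in $1/\Gamma$.

**The remainder.** Let $N$ exceed a universal constant, and consider the margins covered by Corollary 1, namely $Ke^{-cK/N}\le h\le N/K$. On this range, the remainder in (3) is optimal up to its logarithm. If $K\ge N^2$, then $N^3\le NK$ and $h\le1/N$, so the same is true of (2) in both regimes. Theorem 2 shows that (3) is incompatible with any polynomial guarantee at $\Delta=0$.

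## 6 CONCLUSION

One policy can use the better of the two stability margins and pay only a quadratic remainder. Such a remainder is forced by the unknown scale, and its dependence on $\Gamma$ is forced by the unknown regime.

Two gaps remain. For $K<N^2$, we do not know whether the terms of (2) beyond $NK/\Gamma^2$ are necessary. For $\Delta\gg\Gamma$, Theorem 2 forces order $1/\Gamma$, whereas (2) pays $1/\Gamma^2$. All results concern a centralized learner with a known horizon.

## REFERENCES

Anonymous. Tie-safe stable learning for two-sided unknown matching markets. Submission to ICLR 2027, 2026.

A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. *UAI*, 2026.

S. Basu. Competing bandits in matching markets via super stability. *ICML*, 2025.

Y. Blum, A. E. Roth, and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory*, 76, 1997.

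Á. Cseh and A. Juhos. Pairwise preferences in the stable marriage problem. *ACM Transactions on Economics and Computation*, 9(1), 2021.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.

F. Kong, J. Tang, M. Li, P. Lu, J. C. S. Lui, and S. Li. Bandit learning in matching markets with indifference. *ICLR*, 2025.

L. T. Liu, H. Mania, and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

L. Xu, G. Ma, P. Weng, and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

## A LOWER-BOUND CONSTRUCTIONS

All rewards in this appendix are independent Gaussians of variance one.

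### A.1 The cycle family

Let $n=\lfloor(N-2)/4\rfloor\ge N/9$. The players are $p_1,\dots,p_n$, a cycle $v_1,\dots,v_{3n}$, and $N-4n\ge2$ extra players. The arms are $y_1,\dots,y_n$, a cycle $a_1,\dots,a_{3n}$, $N-4n$ extra arms, and $K-N$ outside arms. Cycle indices are taken modulo $3n$.

The base market $\nu$ has the following means. All unspecified means are $1/4$.

| Edge | $\mu^P$ | $\mu^A$ |
|---|---|---|
| $(v_j,a_j)$ | $3/4$ | $1/2$ |
| $(v_j,a_{j+1})$ | $1/2$ | $3/4$ |
| $(p_i,y_i)$ | $1/2$ | $3/4$ |
| *test edge* $(p_i,a_j)$, $j\le n$ | $3/4$ | $1/2-d$ |
| *tail edge* $(v_l,z)$, $l>2n$, $z$ outside | $1/2-h$ | $1/4$ |

For $s=0$, every edge between an extra player and an extra arm has both means $3/4$. For $s=+$, this holds only on one fixed perfect matching of the extras.

For a tail edge $o$, the market $\nu_o$ raises $\mu_o^P$ to $1/2+h$. For a test edge $e$, the market $\nu_{o,e}$ additionally raises $\mu_e^A$ to $1/2+d$.

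Let $W^0$ assign every $v_j$ to $a_j$, and let $W^1$ assign every $v_j$ to $a_{j+1}$. Both assign $p_i$ to $y_i$.

**Lemma 1 (Structure and margins).** *We have $\nu\in\mathcal C^s(h)$ and $\nu_o,\nu_{o,e}\in\mathcal C^s(d)$. Ignoring the extras, the stable matchings are $W^0$ and $W^1$ in $\nu$, only $W^0$ in $\nu_o$, and a single matching containing $e$ in $\nu_{o,e}$.*

*Proof.* Put $x=h$ in $\nu$ and $x=d$ otherwise, and suppose $g(W)>-x$. The extras must use their $3/4$-edges, or one of those edges blocks with strength $1/2$.

Arm $a_{j+1}$ ranks $v_j$ first, and $y_i$ ranks $p_i$ first, each by at least $1/8\ge x$. Hence these players receive more than $1/2-x$. Thus $v_j$ holds $a_j$, $a_{j+1}$, or a raised tail edge, and $p_i$ holds $y_i$ or a test edge.

In $\nu$, the cycle players therefore fill the cycle arms. If one is shifted, so is the next. Hence $W\in\{W^0,W^1\}$.

In the other markets, write $o=(v_l,z)$. Player $v_l$ cannot hold $a_{l+1}$, because $o$ would block with strength $h$. Moreover, if $a_j$ is held neither by $v_{j-1}$ nor through a raised test edge, then $v_j$ holds it. Otherwise $(v_j,a_j)$ would block with strength at least $d$. Applying this rule around the cycle from $a_{l+1}$ gives $W=W^0$ in $\nu_o$.

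In $\nu_{o,e}$ with $e=(p_i,a_j)$, the rule keeps the players strictly between $v_l$ and $v_j$ in cyclic order on their $W^0$-arms. It then gives $a_j$ to $v_j$ or $p_i$. The first option leads to $W^0$, which $e$ blocks with strength $d$. So $p_i$ holds $a_j$, the players $v_j,\dots,v_{l-1}$ shift, and $v_l$ takes $z$. Everyone else keeps her $W^0$-arm.

It remains to compute certificates outside the block of extras. In $\nu$, the weakest rejections of $W^1$ are on tail edges and equal $h$. In the other listed matchings, the weakest rejection equals $d$. It occurs on a test edge, or on $(v_j,a_j)$ in $\nu_{o,e}$.

All listed matchings are thus stable, so $\Gamma\ge x$. For $s=+$ these values also give $\Delta=x$. For $s=0$, an unused edge between extras has certificate zero, so $\Delta=0$. □

Let $X$ and $Z$ be the total numbers of samples of test edges and tail edges. Let $Y$ count the rounds in which every $v_m$ with $n<m\le2n$ holds $a_{m+1}$.

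**Lemma 2 (Charging).** *In $\nu_o$, $R(T)\ge\max\{nY,Z\}/8$. In $\nu$, $R(T)\ge(X-Y)/4$.*

*Proof.* In $\nu_o$, a player $v_j$ away from $a_j$ loses at least $1/4-h\ge1/8$. This gives the first claim.

In $\nu$, consider a round with $q$ test edges. Suppose some $v_m$ with $n<m\le2n$ does not hold $a_{m+1}$. Then $v_1,\dots,v_m$ can avoid a loss of $1/4$ only on $a_1,\dots,a_m$. Tests occupy $q$ of these arms, so at least $q$ players lose $1/4$. In the remaining rounds, the same argument with $v_1,\dots,v_{2n}$ and $a_1,\dots,a_{2n+1}$ gives $q-1$ such players. □

### A.2 The four-player family

The arms are $A,B,C,D$. In the base market $\omega$, the pairs $(4\mu^P,4\mu^A)$ are as follows.

| Player | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| 1 | (3,3) | (3,3) | (1,1) | (1,1) |
| 2 | (3,2) | (3,2) | (1,3) | (2,2) |
| 3 | (2,4) | (2,4) | (3,2) | (1,1) |
| 4 | (1,1) | (1,1) | (1,1) | (3,2) |

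Let $0<t\le1/8$ and $0<\delta\le h\le1/8$. We use three alternatives.

- $\omega_t$ raises the arm-side mean of $(2,D)$ by $t$.
- $\omega_A$ lowers that mean by $h$, lowers the player-side mean of $(3,A)$ by $h$, and lowers the player-side mean of $(1,B)$ by $\delta$.
- $\omega_B$ is $\omega_A$ with $A$ and $B$ exchanged.

**Lemma 3 (Structure and margins).** *We have $\omega\in\mathcal C^0(1/4)$ with $\beta_4=3/4$, and $\omega_t\in\mathcal C^0(t)$ with $\beta_3=3/4$. In $\omega_A$, $\Delta=h$, $\Gamma=\delta$, and player 1 loses at least $\delta$ whenever she does not hold $A$.*

*Proof.* If player 1 or 4 holds $C$, then $(3,C)$ blocks. If player 4 holds $A$ or $B$, that arm blocks with the holder of $D$. These strengths are at least $1/4$ in $\omega$ and at least $1/8$ in the alternatives.

Four matchings remain. Listing the arms of players 1–4, their certificates $g$ are:

| Market | $ABCD$ | $BACD$ | $ACBD$ | $BCAD$ |
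|---|---|---|---|---|
| $\omega$ | $0$ | $0$ | $0$ | $0$ |
| $\omega_t$ | $0$ | $0$ | $-t$ | $-t$ |
| $\omega_A$ | $\delta$ | $-\delta$ | $h$ | $-h$ |

All claims follow from this table. □

## B PROOF OF THE LOWER BOUNDS

We use the standard change of measure at a stopping time (see Kaufmann et al., 2016). The divergence between the stopped histories of two Gaussian markets is $\mathrm{KL}=\frac12\sum(\mu-\mu')^2\,\mathbb E[\text{stopped count}]$. The sum runs over endpoint means, and the expectation is under the first market. Every event $E$ determined by the stopped history satisfies

$$|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}/2},\qquad \mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}+\log2.\tag{4}$$

We stop when a counter reaches a threshold, or at $T$. An event on which the final counter is below that threshold is determined by the stopped history.

*Proof of Theorem 1.* Put $x_0=n^2\log T/(64d^2)$, $z_0=n(K-N)/(32h^2)$, and $\bar R=\mathcal R_T^s(d)$. Unless the second alternative holds, we have

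$$\bar R\le\min\{nx_0/128,\ z_0/64,\ \sqrt T/8\}.$$

*The harder market forces many tests.* Fix $o$. Let $G$ be the event that $v_1,\dots,v_n$ all hold their $W^0$-arms in at least $T/2$ rounds. Each such round costs at least $1/4$ in $\nu_{o,e}$, and each other round costs at least $1/8$ in $\nu_o$. Markov's inequality gives

$$\mathbb P_{o,e}(G)\le8\bar R/T\le T^{-1/2},\qquad \mathbb P_o(G^c)\le16\bar R/T\le1/8.$$

Stop when $X$ reaches $x_0$. The stopped total is at most $x_0+n$, so some test edge $e$ has

$$\mathrm{KL}(\nu_o,\nu_{o,e})\le2d^2(x_0+n)/n^2\le(1+\log T)/32.$$

By (4), $\mathbb P_o(G,\ X<x_0)\le1/16+2/\log T\le1/8$. Hence $\mathbb P_o(X<x_0)\le1/4$.

*The easier market inherits them.* Lemma 2 gives $\mathbb P_o(Y>x_0/2)\le1/8$ and $\mathbb P_o(Z\ge z_0)\le1/8$. Therefore

$$E=\{X\ge x_0,\ Y\le x_0/2,\ Z<z_0\}$$

has probability at least $1/2$ under every $\nu_o$.

Now stop when $Z$ reaches $z_0$. Some tail edge $o$ has

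$$\mathrm{KL}(\nu,\nu_o)\le\frac{2h^2(z_0+n)}{n(K-N)}\le\frac18.$$

Thus $\mathbb P_\nu(E)\ge1/4$. Lemma 2 gives $\mathbb E_\nu R(T)\ge x_0/32$, which is the first alternative. □

*Proof of Corollary 1.* Let $c\le1$ be the constant of Theorem 1. Put $d^2=ch^2/(4\rho)$ and $y=c^2K/(16\rho^2N)$, and choose $T$ with $y/2\le\log T\le y$. For large $C$, the hypotheses give

$$\log T\ge32,\qquad \sqrt T\ge\frac{NK}{h^2},\qquad \frac{N^3\log T}{d^2}\ge\frac{cN}{8\rho}\cdot\frac{NK}{h^2}\ge\frac{NK}{h^2}.$$

Also, $\Psi(x)\le2N^2/x^2$ for $x\le N/K$. The first alternative of Theorem 1 therefore gives

$$L(h)\ge\frac{2\rho N^2\log T}{h^2}\ge\frac{c^2NK}{16\rho h^2}.$$

The second gives

$$L(d)\ge\frac{cNK}{h^2}-\frac{2\rho N^2y}{d^2}=\frac{c^2NK}{8\rho d^2}.\qquad\square$$

*Proof of Theorem 2.* Set

$$R_0=\rho(4\log T)^p,\quad t=(128R_0)^{-1/2},\quad R_1=\rho(\log T/t)^p,\quad h=(2048R_1)^{-1/2},\quad \delta=\frac1{8\sqrt T}.$$

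Then $R_1\ge R_0$, the margin $h$ has the stated order, and $\delta\le h$ for large $T$.

In $\omega$, each sample of $(2,D)$ costs player 4 a loss of $1/2$. Its expected count is thus at most $2R_0$, and $\mathrm{KL}(\omega,\omega_t)\le1/128$.

Let $S$ count the rounds in which player 3 holds $A$ or $B$. Each costs $1/4$ in $\omega_t$, so $\mathbb P_{\omega_t}(S\ge64R_1)\le1/16$. By (4), $\mathbb P_\omega(S<64R_1)\ge7/8$. Exchanging $A$ and $B$ if necessary, the event

$$E=\{S<64R_1,\ \text{player 1 holds }A\text{ in at most }T/2\text{ rounds}\}$$

has $\mathbb P_\omega(E)\ge7/16$.

Stopping when $S$ reaches $64R_1$ gives

$$\mathrm{KL}(\omega,\omega_A)\le h^2R_0+\tfrac12h^2(64R_1+1)+\tfrac12\delta^2T\le1/32.$$

Hence $\mathbb P_{\omega_A}(E)\ge5/16$. By Lemma 3, the regret in $\omega_A$ is at least $5\delta T/32\ge\sqrt T/64$. □

## C PROOF OF THE UPPER BOUNDS

### C.1 Concentration and the baseline

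For an adaptively sampled endpoint, the stopped exponential supermartingale gives

$$\mathbb P\big(\text{count }n\text{ is reached and }|\hat\mu-\mu|>\sqrt{2x/n}\text{ at that count}\big)\le2e^{-x}.$$

Let $\mathcal G$ be the event that all errors are at most $r(n)$ at all reached counts. Let $\mathcal E_k$ be the event that they are at most $\eta(n)$ at all reached counts $n\ge n_k$. Union bounds and $n_k\ge\max\{\ell,4^k\}$ give

$$\mathbb P(\mathcal G^c)\le\frac1{NT},\qquad \mathbb P(\mathcal E_k^c)\le K^{-6}n_k^{-7}\le K^{-6}\ell^{-1}4^{-6k}.\tag{5}$$

Call stage $k$ *good* if $\mathcal E_k$ holds. Every stage after a good stage is good.

The functions $\eta,r,b$ decrease in $n$, and $b(2n)\ge b(n)/\sqrt2$. The bonus does not increase from one stage to the next. After a pilot, $\eta_e\le\min\{\epsilon,r_e\}$, so $b_e\le2\min\{\epsilon,r_e\}$. In a good stage,

$$\mu_e+b_e\le I_e\le\mu_e+3b_e\ \text{ on both sides},\qquad \mu_e^P+9b_e\le V_e\le\mu_e^P+11b_e.\tag{6}$$

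We also use the elementary bound

$$\sum_{n:\,r(n)\ge x}r(n)\le32\ell/x.\tag{7}$$

Call a matching *admissible* if it contains the claims and each player $i$'s edge $f$ has $V_f\ge u_i$. The baseline is admissible. For an edge $e=(i,a)$ outside an admissible matching, at least one of the following holds:

- **(P)** $I_e^P\le V_f$, and also $I_e^P\le I_f^P$ if $f$ is a claim.
- **(A)** Arm $a$ has a claim $f'$ with $I_e^A\le I_{f'}^A$.

Indeed, if (P) fails, then $i$ proposed to $a$ and was rejected.

**Lemma 4 (Vetoes are sound).** *A veto in a good stage implies $\Gamma\le22\epsilon$.*

*Proof.* By (P), (A) and (6), every admissible matching has $g\ge-22\epsilon$. A vetoing edge $(i,a)$ truly blocks $M$ unless a flexible player $j$ holds $a$.

In that case $j$ has $N+1$ arms with $V\ge u_j$, and one of them is unmatched in $M$. Moving her there gives an admissible matching in which $a$ is unmatched, so $(i,a)$ blocks it. In both cases an admissible matching is unstable, and (1) applies. □

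### C.2 Counting claims and swaps

Call an edge *resolved* if $n_e\ge n^*$, where $n^*$ is the least integer with $\eta(n^*)\le\Gamma/100$. Then $n^*\le C\Gamma^{-2}\log(eK/\Gamma)$. Let $\kappa$ be the last stage begun. From now on, an *iteration* means a MONITOR iteration whose baseline is played, so it has no veto.

**Lemma 5 (Few contested edges).** *Over all good stages together, at most $4N^2n^*$ iterations have an unresolved claim, and there are at most $64N^2\ell\,4^\kappa$ swaps.*

*Proof.* Fix a player $i$ and a power of two $m$. Say that $e$ is at *level* $m$ if $m\le n_e<2m$. We show that $i$ claims at most $2N$ distinct edges at level $m$, and initiates swaps for at most $2N$. This is trivial if $K=N$.

Otherwise, let $\theta$ be her $(N+1)$-st largest true mean. At most $N$ of her edges have mean above $\theta$; call the others *ordinary*. By (6), $u_i\ge\theta$. All means in this proof are player-side.

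*Claims.* Consider the first good iteration in which $i$ claims an ordinary edge at level $m$. Let $b$ be that stage's bonus. At that time, $u_i<\theta+3b(m)$.

Let $e'$ be any edge she claims at level $m$, then or later. When it is claimed, its index exceeds her reservation value, so $\mu_{e'}>\theta-3b(m)$. At the first iteration its count was below $2m$. Hence, at that time,

$$V_{e'}\ge\mu_{e'}+9b(m)/\sqrt2>\theta+3b(m)>u_i.$$

At most $N$ edges satisfy $V_{e'}>u_i$.

*Swaps.* Consider the first good iteration in which $i$ initiates a swap for an ordinary edge $e$ at level $m$. Let $f$ be her baseline edge. Urgency gives $\epsilon<r(m)$ and $\hat\mu_f\le\theta+2r(m)$.

Let $e'$ be any edge for which she initiates a swap at level $m$, then or later. Her baseline edge at that time has empirical mean at least $u_i-20\epsilon\ge\theta-20r(m)$. Urgency of $e'$ therefore gives $\mu_{e'}\ge\theta-22r(m)$. At the first iteration, $n_{e'}<2m\le2n_e$ and

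$$\hat\mu_{e'}+35r_{e'}\ge\mu_{e'}+34r(m)/\sqrt2\ge\theta+2r(m)\ge\hat\mu_f.$$

No move was available then, so the arm of $e'$ was one of the $N$ baseline arms.

Each played claim or swap increases the count of its edge, so it occurs at most $m$ times per edge at level $m$. Sum $2Nm$ over players and levels. The levels are $m<n^*$ for unresolved claims and $m<16\ell\,4^\kappa$ for swaps. □

### C.3 Payoffs before detection

**Lemma 6 (Undetected blocking pairs).** *In an iteration of a good stage, let $e=(i,a)\notin M$. Suppose that:*

- *player $i$'s baseline edge $f$ is resolved and $\mu_e^P\ge\mu_f^P+\Gamma/2$;*
- *arm $a$ is unclaimed, or has a resolved claim $f'$ with $\mu_e^A\ge\mu_{f'}^A+\Gamma/2$.*

*Then $i$ is flexible, $e$ is urgent and unresolved, $r_f\ge\epsilon/22$, and $\mu_e^P\le\mu_f^P+22r_f$.*

*Proof.* Let $w$ range over $f$ and, if it exists, $f'$. If $\eta_e\le22\Gamma/100$, then $2\eta_e+2\eta_w<\Gamma/2$, and $e$ would veto. Hence $\eta_e>22\Gamma/100\ge22\eta_w$. In particular, $e$ is unresolved and $n_e<n_w$.

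At the endpoint shared by $e$ and $w$,

$$I_e-\mu_e\ge\eta_e+2\min\{\epsilon,r_e\}>3\eta_w+2\min\{\epsilon,r_w\}\ge I_w-\mu_w.$$

Thus $I_e>I_w$ there. This rules out (A), and it rules out (P) if $f$ is a claim. So $i$ is flexible and

$$\mu_e^P+b_e\le I_e^P\le V_f\le\mu_f^P+22r_f.$$

This proves the bound on $\mu_e^P$ and gives $\min\{\epsilon,r_e\}\le22r_f$.

The ratio $\eta(n)/r(n)$ increases in $n$, so $r_e/r_f\ge\eta_e/\eta_f>22$. Consequently $\epsilon\le22r_f<r_e$. Finally, $\hat\mu_e^P+r_e\ge\mu_e^P\ge\mu_f^P+\Gamma/2\ge\hat\mu_f^P$, so $e$ is urgent. □

The next proof resumes deferred acceptance from a partial matching, in the manner of Blum et al. (1997).

**Lemma 7 (Resolved claims protect payoffs).** *In an iteration of a good stage, suppose all claims are resolved. Then every player $i$ with a resolved baseline edge $f$ satisfies*

$$\beta_i-\mu_f^P\le\Gamma/2+22r_f\,\mathbf 1\{r_f\ge\epsilon/22\}.$$

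*If all baseline edges and all urgent edges are resolved, then $M$ is stable.*

*Proof.* Form a profile $\tilde\mu$ by adding $\Gamma/2$ to both true means of every claim, and break its ties arbitrarily. By Lemma 6, any arm that a claimant ranks above her own claim is claimed by someone it strictly prefers under $\tilde\mu$.

Run deferred acceptance for $\tilde\mu$, starting with the claims held. Flexible players start at the top of their lists, and a displaced claimant continues below her claim. Throughout the run, every arm that a player has passed holds someone it ranks higher. Since $K\ge N$, the run ends in a matching $W$ that is stable for $\tilde\mu$. Under $\tilde\mu$, no claimant improves and no claimed arm becomes worse off.

We have $g(W)\ge-\Gamma/2$, so $W$ is truly stable by (1). Hence $\beta_i\le\mu_e^P$ for $e=(i,W(i))$.

If $i$ is a claimant, then $\mu_e^P\le\mu_f^P+\Gamma/2$. If $i$ is flexible, the arm of $e$ is either unclaimed or has a claim $f'$ with $\mu_e^A\ge\mu_{f'}^A+\Gamma/2$. Then either $\mu_e^P<\mu_f^P+\Gamma/2$, or Lemma 6 applies to $e$. This proves the inequality.

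For the last statement, an unstable $M$ has a blocking edge of strength at least $\Gamma$. Lemma 6 would make that edge urgent and unresolved. □

### C.4 Stage costs

**Lemma 8 (Good stages).** *A good stage that enters CERTIFY commits to a stable matching, unless the horizon ends first. Excluding pilots, the regret of all good stages together is at most*

$$C\Psi(2^{-\kappa})\ell+C(N^3+NK+N^2K\Gamma)n^*.$$

*For RCTL⁺ the second term is absent.*

*Proof.* We use $N^2/x^2+NK/x\le2\Psi(x)$ for $x\le1$.

*CERTIFY.* Empirical means are $\epsilon$-accurate, so $g(W)\ge6\epsilon$. A recorded edge has $d_e\ge8\epsilon$ and true gap between $3d_e/4$ and $5d_e/4$.

After validation, edges into the arms of $W$ have $r_e\le\epsilon$, and recorded edges have $r_e\le d_e/8$. Each relevant true gap exceeds twice the sum of the two radii, so the test passes.

The shifts cost $O(N^2\ell/\epsilon^2)$. When a recorded edge is sampled, only the moved player can lose, and she loses at most $\min\{1,5d_e/4\}$. This totals $O(\ell/\epsilon)$ per edge. At most one good stage enters CERTIFY.

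*Baselines.* By Lemma 5, baselines with an unresolved claim cost at most $4N^3n^*$ in total.

An unstable baseline requires an unresolved baseline edge or an unresolved urgent edge, by Lemma 7. The former occurs at most $NKn^*$ times. In the latter case the probe samples an edge of count below $2n^*$, unless the horizon intervenes. Thus at most $4NKn^*$ baselines are unstable.

Consider the unstable baselines whose claims are all resolved. Players on unresolved edges lose at most $NKn^*$ in total. For the other players, apply Lemma 7. Its first term sums to at most $2N^2K\Gamma n^*$. Its second term sums to $O(NK\ell\,2^\kappa)$ by (7).

*Probes.* A probe costs at most the regret of its baseline plus an extra loss. For a swap the extra loss is at most 2, which totals $O(N^2\ell\,4^\kappa)$ by Lemma 5.

A move from $f$ to $e'$ has $r_{e'}>\epsilon/\sqrt2$ and

$$\mu_f^P-\mu_{e'}^P\le36r_{e'}+\epsilon\le38r_{e'}.$$

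By (7), moves add $O(NK\ell\,2^\kappa)$. □

**Lemma 9 (Arbitrary stages).** *On $\mathcal G$, every commitment is to a stable matching, and stage $k$ has at most $CNK\ell(4^k+\Gamma^{-2})$ unstable rounds outside its pilot. For RCTL⁺ the term $\Gamma^{-2}$ is absent.*

*Proof.* On $\mathcal G$, every comparison that passes the commitment test is correct. Validation lasts $O(NK\ell\,4^k)$ rounds. Every probe samples an edge of count below $32\ell\,4^k$, so $O(NK\ell\,4^k)$ iterations have an urgent edge.

Consider any other iteration, and let $e\notin M$. If $r_e>\epsilon$, non-urgency gives $\mu_e^P<\hat\mu_f^P\le\mu_f^P+r_f$. If $r_e\le\epsilon$, then $I_e\ge\mu_e$ on both sides. Hence (P) gives $\mu_e^P\le\mu_f^P+21r_f$, or (A) gives $\mu_e^A\le\mu_{f'}^A+5r_{f'}$.

Thus $g(M)\ge-21\max_{f\in M}r_f$. By (1), an unstable $M$ samples an edge with $r_f\ge\Gamma/21$. This happens $O(NK\ell/\Gamma^2)$ times. □

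### C.5 Proof of Theorem 3

Let $k^*$ be the first index with $2^{-k^*}<H/22$. A good stage $k\ge k^*$ is the last stage. If $H=\Delta$, some matching has empirical certificate at least $\Delta-2\epsilon>8\epsilon$, so the stage enters CERTIFY and Lemma 8 applies. If $H=\Gamma$, the stage either enters CERTIFY or, by Lemma 4, never has a veto. Therefore

$$\mathbb P(\kappa>k)\le\mathbb P(\mathcal E_k^c)\qquad(k\ge k^*).\tag{8}$$

All pilots together cost at most $NKn_\kappa$, where $n_k\le\ell+1+C4^k\log(eK2^k)$. Put $F_k=NKn_k+\Psi(2^{-k})\ell$. This sequence is increasing and satisfies $F_k\le CK^2\ell\,8^k$. By (5), (8), and $NK\le\Psi(H)$,

$$\mathbb EF_\kappa\le F_{k^*}+\sum_{k\ge k^*}F_{k+1}\mathbb P(\mathcal E_k^c)\le C\Psi(H)\ell+\frac{CNK}{H^2}\log\frac{eK}{H}.$$

By Lemma 9, the expected non-pilot cost on $\mathcal G$ of the stages that are not good is at most

$$\sum_k\mathbb P(\mathcal E_k^c)\,CN^2K\ell(4^k+\Gamma^{-2})\le C\Gamma^{-2}.$$

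The event $\mathcal G^c$ contributes at most 1. Adding Lemma 8 gives

$$\mathbb ER(T)\le C\Psi(H)\ell+C\,\frac{NK+N^3+N^2K\Gamma}{\Gamma^2}\log\frac{eK}{\Gamma}.$$

Since $\ell=\log T+\log(eK)$ and $\Psi(H)\le NK/\Gamma^2$, this proves (2).

For RCTL⁺, define $k^*$ with $\Delta$ in place of $H$. Every term involving $\Gamma$ or $n^*$ is absent, and the same calculation proves (3).

It remains to count unstable rounds. Since $\eta(n)\le r(n)$ for $n\le T$, we have $\min\{n_k,T\}\le C\ell\,4^k$ and $\min\{n^*,T\}\le C\ell/\Gamma^2$. Pilots, validations and probes therefore occupy $O(NK\ell\,4^\kappa)$ rounds. Good stages have $O(NK\ell/\Gamma^2)$ unstable baselines. By (5) and (8), $\mathbb E4^\kappa\le C/H^2\le C/\Gamma^2$. The other stages and $\mathcal G^c$ are bounded as above. The expected total is at most $CNK\ell/\Gamma^2$. □
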